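# Radon's argument and scalings of matrices between bounds: a short proof of the theorems of v. Golitschek, Rothblum and Schneider

Claude

*Autonomous unpublished manuscript*

Let $B$, $A$, $C$ be nonnegative matrices with $B\le C$, such that $A$ is positive wherever $B$ is and $C$ is positive wherever $A$ is. Von Golitschek, Rothblum and Schneider determined when some diagonal scaling of $A$ lies between $B$ and $C$, with or without a condition on the determinants of the scaling matrices. We give a short, self-contained proof of their characterizations and of the theorem of the alternative behind them. A single affine dependence shows that the column space of a minimal unsolvable system is a hyperplane, and the normal of this hyperplane is the required minimal-support certificate. The proof needs no Farkas lemma, no conforming decomposition and no limiting argument.

*Key words:* Scalings, Theorem of the Alternative, Minimal-Support Solutions, Radon Partitions.

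## 1. Introduction

Let $A$ be a nonnegative matrix and let $X$, $Y$ be diagonal matrices with positive diagonal entries. The matrix $XAY^{-1}$ is an *asymmetric scaling* of $A$. It is *constrained* if $\det X=\det Y$, and it is a *symmetric scaling* if $X=Y$. For each kind of scaling, v. Golitschek, Rothblum and Schneider (1983), cited below as GRS, answered the question:

> Does $A$ have a scaling that lies entrywise between two given matrices $B$ and $C$? (1.1)

Their answers involve products of entries along the cycles and pseudodiagonals of a graph. They follow, on taking logarithms, from a piecewise linear theorem of the alternative for the system

$$b\le M\xi\le c,\qquad d^{\mathrm T}\xi=0. \tag{1.2}$$

The strength of these results is that only multipliers of minimal support have to be tested.

We briefly review the available proofs. GRS obtain multipliers from the Farkas lemma. They pass to minimal supports by extending Rockafellar's conforming decomposition theorem to inhomogeneous systems, and they treat zero entries of $B$ by a perturbation. A shorter route goes through the theorem of Rockafellar (1969) on subspaces and intervals, which is Theorem 2.1 below; see also Camion (1968) and, for a recent use, Aichmayr, Müller and Regensburger (2024). The proof in Rockafellar (1970, Theorem 22.6) is an induction that shrinks one interval at a time to a point. It rests on three auxiliary facts: the minimal-support vectors of a subspace span it, they are finite in number up to multiples, and finitely many pairwise intersecting intervals have a common point. Minty (1974) devoted a paper to a proof by elementary linear algebra; we know that paper only from its abstract.

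Symmetric and unconstrained scalings can also be treated by elementary arguments on paths in graphs, e.g. Hershkowitz and Schneider (2003). Path arguments use the fact that each constraint bounds a difference of two unknowns. This is not true of the determinant constraint or of a general system (1.2).

The aim of this paper is to derive all these cases from one observation:

> If a system of interval constraints is unsolvable, but all its proper subsystems are solvable, then the column space of its matrix is a hyperplane. (1.3)

Once (1.3) is known, there is no separating hyperplane to construct, since the column space is one. There is also no support to reduce, since the normal is unique up to a factor. Thus (1.3) does the work of both tools of GRS, and it replaces Rockafellar's induction and his three auxiliary facts.

The ingredients are classical. Our proof of (1.3), given in full in Section 2, is the argument by which Radon (1921) proved Helly's theorem. Rademacher and Schoenberg (1950) used Helly's theorem in a similar spirit for Chebyshev approximation. For linear inequalities, the rank statement (1.3) belongs to the theory of irreducibly inconsistent systems, see Carver (1922) and Fan (1956). Conforti, Di Summa and Zambelli (2007) also start from a minimal unsolvable system in their proof of the Farkas lemma, see von Stengel (2024, Section 10). They go on to turn its inequalities into equations by an induction, a step not needed here. What we offer is the direct passage from Radon's argument to the minimal-support theorems; the theorems themselves are not new.

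Section 3 gives the theorem of the alternative of GRS, and Sections 4 and 5 give their scaling theorems. The conforming decomposition is not used in these proofs and is recovered as a consequence in the Appendix.

## 2. Minimal unsolvable linear systems

This section contains the main argument. We begin with notation.

We write $\mathbb R^{mn}$ (resp. $\mathbb R^{mn}_+$) for the real (resp. nonnegative) $m\times n$ matrices. For a vector $w$, let $w^+=\max(w,0)$ and $w^-=\max(-w,0)$ coordinatewise, and let $S(w)=\{i:w_i\ne0\}$ be its *support*. A *minimal-support solution* of a linear system is a nonzero solution whose support does not properly contain that of another nonzero solution. An *interval* is any nonempty convex subset of $\mathbb R$. A system with no constraints is solvable.

**Theorem 2.1** (Rockafellar (1969; 1970, Theorem 22.6)). *Let $A\in\mathbb R^{mn}$ and let $Q=I_1\times\dots\times I_m$ be a product of intervals. Then exactly one of the following holds:*

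(a) *$A\xi\in Q$ for some $\xi\in\mathbb R^n$.*

(b) *Some minimal-support solution $w$ of $A^{\mathrm T}\eta=0$ satisfies $w^{\mathrm T}z<0$ for all $z\in Q$.*

**Proof.** The two cannot both hold, since $w^{\mathrm T}A\xi=0$. Suppose that (a) fails. A vector satisfying (b) for a subsystem, padded with zeros, satisfies (b) for the whole system. So we may assume that every proper subsystem is solvable. The column space $L$ of $A$ then misses $Q$, but for each $i$ it contains a point $y^i$ with $y^i_j\in I_j$ for all $j\ne i$.

The points $y^1,\dots,y^m$ are affinely independent. Otherwise $\sum_i\lambda_iy^i=0$ and $\sum_i\lambda_i=0$ for some $\lambda\ne0$. Scale $\lambda$ so that $\sum_i\lambda_i^+=\sum_i\lambda_i^-=1$, and put

$$z=\sum_i\lambda_i^+y^i=\sum_i\lambda_i^-y^i .$$

For each $j$, one of these two convex combinations gives $y^j$ weight zero, so $z_j\in I_j$. Thus $z\in L\cap Q$, a contradiction.

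Hence $\dim L\ge m-1$. Since $L$ misses $Q$, it is a hyperplane $\{z:w^{\mathrm T}z=0\}$. The solutions of $A^{\mathrm T}\eta=0$ are then the multiples of $w$, so $w$ has minimal support. The convex set $Q$ lies strictly on one side of $L$, so $w$ or $-w$ satisfies (b). □

**Example 2.2.** Let $A=(1,1,1)^{\mathrm T}$ and $Q=[0,1]\times[0,3]\times[2,3]$. The first and third constraints form a minimal unsolvable subsystem, whose column space is the line $z_1=z_3$ in the plane. Its normal, padded with a zero, is $w=(1,0,-1)^{\mathrm T}$, and $w^{\mathrm T}z\le-1$ on $Q$.

## 3. The piecewise linear Theorem of the Alternative

In this section we specialize Theorem 2.1 to closed intervals and add one side condition.

By *bounds* we mean vectors $b\le c$ with $b_i\in\mathbb R\cup\{-\infty\}$ and $c_i\in\mathbb R\cup\{+\infty\}$ for $i=1,\dots,m$. With the convention $0\cdot(\pm\infty)=0$, put

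$$\varphi(w)=c^{\mathrm T}w^+-b^{\mathrm T}w^-=\sup\{w^{\mathrm T}z: z\in\mathbb R^m,\ b\le z\le c\}. \tag{3.1}$$

The equality is seen coordinate by coordinate, as is the fact that the supremum is attained when it is finite.

Let $\Sigma$ be one of the sets $\{0,1,-1\}$, $\{0,1\}$, $\{0,-1\}$, $\{0\}$. The requirement that $\gamma d^{\mathrm T}\xi\ge0$ for all $\gamma\in\Sigma$ then means, respectively, $d^{\mathrm T}\xi=0$, $d^{\mathrm T}\xi\ge0$, $d^{\mathrm T}\xi\le0$, or nothing. For finite bounds, the first three choices give the three forms of Theorem 3.1 of GRS.

**Theorem 3.1.** *Let $A\in\mathbb R^{mn}$ and $d\in\mathbb R^n$, let $b\le c$ be bounds, and let $\Sigma$ be as above. The following are equivalent:*

(a) *There is a vector $\xi$ with $b\le A\xi\le c$ and $\gamma d^{\mathrm T}\xi\ge0$ for all $\gamma\in\Sigma$.*

(b) *For each $\gamma\in\Sigma$, every solution $w$ of $A^{\mathrm T}\eta=\gamma d$ satisfies $\varphi(w)\ge0$.*

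(c) *For each $\gamma\in\Sigma$, every minimal-support solution $w$ of $A^{\mathrm T}\eta=\gamma d$ satisfies $\varphi(w)\ge0$.*

**Proof.** (a) ⇒ (b): We have $\varphi(w)\ge w^{\mathrm T}A\xi=\gamma d^{\mathrm T}\xi\ge0$. The implication (b) ⇒ (c) is immediate.

(c) ⇒ (a): Suppose that (a) fails. Append the row $d^{\mathrm T}$ to $A$, with the interval $K=\{\tau:\sigma\tau\ge0\text{ for all }\sigma\in\Sigma\}$. Theorem 2.1 gives a minimal-support solution $(w,-\gamma)$ of $(A^{\mathrm T},d)\eta=0$, which we scale by a positive factor so that $\gamma\in\{0,1,-1\}$. Thus $A^{\mathrm T}w=\gamma d$ and

$$w^{\mathrm T}z<\gamma\tau\qquad\text{whenever } b\le z\le c \text{ and } \tau\in K .$$

Here $\gamma\in\Sigma$, since otherwise $\gamma\tau$ is unbounded below on $K$. Taking $\tau=0$ gives $\varphi(w)<0$, and in particular $w\ne0$. Finally, $w$ is a minimal-support solution of $A^{\mathrm T}\eta=\gamma d$, because a nonzero solution $v$ of smaller support would give a solution $(v,-\gamma)$ of smaller support than $(w,-\gamma)$. So (c) fails. □

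## 4. Symmetric scalings

In this section we take logarithms and read off the characterization of symmetric scalings. The definitions are those of GRS.

For $A\in\mathbb R_+^{nn}$, the *graph* $G(A)$ has vertices $1,\dots,n$ and arc set $G(A)_a=\{(i,j):A_{ij}\neq0\}$. Its *incidence matrix* $\Gamma$ has the column $e_i-e_j$ for the arc $r=(i,j)$, where the $e_i$ are the unit vectors. A *circulation* is a solution of $\Gamma w=0$. A *cycle* is a minimal-support circulation with entries in $\{0,1,-1\}$.

For a vector $y$ indexed by the arcs of $G(A)$, put

$$\Pi_y(M)=\prod_{r=(i,j)\in G(A)_a}M_{ij}^{\,y_r}.$$

We use the conventions $0^0=1$, $\log0=-\infty$, and $\alpha/0=+\infty$ for $\alpha>0$.

**Theorem 4.1** (GRS, Theorem 4.1). *Let $B,A,C\in\mathbb R_+^{nn}$ satisfy $B\le C$ and $G(B)_a\subseteq G(A)_a\subseteq G(C)_a$. The following are equivalent:*

(a) *$B\le XAX^{-1}\le C$ for some nonsingular diagonal $X\in\mathbb R_+^{nn}$.*

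(b) *Every circulation $w$ of $G(A)$ satisfies*

$$\Pi_w(A)\le\Pi_{w^+}(C)/\Pi_{w^-}(B). \tag{4.1}$$

(c) *Every cycle $w$ of $G(A)$ satisfies* (4.1).

**Proof.** Where $A_{ij}=0$ we have $B_{ij}=0$, and (a) imposes no condition. For each arc $r=(i,j)$ of $G(A)$ put

$$b_r=\log(B_{ij}/A_{ij}),\qquad c_r=\log(C_{ij}/A_{ij}). \tag{4.2}$$

These are bounds in the sense of Section 3. With $X_{ii}=\exp\xi_i$, the inequalities in (a) read $b\le\Gamma^{\mathrm T}\xi\le c$. Also

$$\exp\varphi(w)=\frac{\Pi_{w^+}(C)}{\Pi_{w^-}(B)\,\Pi_w(A)}, \tag{4.3}$$

where both sides are $+\infty$ exactly when $\Pi_{w^-}(B)=0$. So (4.1) says that $\varphi(w)\ge0$, a condition unaffected by positive scaling of $w$. The theorem is therefore Theorem 3.1 for $\Gamma^{\mathrm T}$ and $\Sigma=\{0\}$, once we check that every minimal-support circulation $w$ is a positive multiple of a cycle.

The arcs in $S(w)$, with directions ignored, do not form a forest, since $\Gamma w=0$ would fail at a leaf. So they contain a simple closed path, possibly a loop or a pair of opposite arcs. Traverse it, and put $u_r=1$ on its forward arcs, $u_r=-1$ on its backward arcs and $u_r=0$ elsewhere. Then $\Gamma u=0$. For $r\in S(u)$, the circulation $w-(w_r/u_r)u$ has smaller support than $w$ and so vanishes. Thus $u$ and $-u$ are cycles, and $w$ is a positive multiple of one of them. □

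## 5. Asymmetric scalings

In this section the same substitution is applied to rectangular matrices. The four choices of $\Sigma$ give the constrained case, its two one-sided variants and the unconstrained case.

For $A\in\mathbb R_+^{pn}$, the *bipartite graph* $H(A)$ has vertices $1,\dots,p+n$ and an arc $r=(i,p+j)$ for each nonzero entry $A_{ij}$. Let $H(A)_a$ be its arc set and $\Delta$ its incidence matrix. Its cycles are called *polygons*. Let $f$ be the vector consisting of $p$ entries $1$ followed by $n$ entries $-1$. A *pseudodiagonal* is a solution of $\Delta w=f$. Products $\Pi_y(M)$ are formed as before, with the arc $(i,p+j)$ standing for the entry $M_{ij}$. We consider the inequalities

$$\Pi_w(A)\le\Pi_{w^+}(C)/\Pi_{w^-}(B), \tag{5.1}$$

$$\Pi_w(A)\ge\Pi_{w^+}(B)/\Pi_{w^-}(C). \tag{5.2}$$

**Theorem 5.1** (GRS, Theorems 5.1, 5.3 and 5.9). *Let $B,A,C\in\mathbb R_+^{pn}$ satisfy $B\le C$ and $H(B)_a\subseteq H(A)_a\subseteq H(C)_a$. The following are equivalent:*

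(a) *$B\le XAY^{-1}\le C$ for some nonsingular diagonal $X\in\mathbb R_+^{pp}$ and $Y\in\mathbb R_+^{nn}$ with $\det X=\det Y$.*

(b) *Every circulation of $H(A)$ satisfies* (5.1), *and every pseudodiagonal satisfies* (5.1) *and* (5.2).

(c) *Every polygon of $H(A)$ satisfies* (5.1), *and every minimal-support pseudodiagonal satisfies* (5.1) *and* (5.2).

*The equivalence persists under each of the following changes:*

(i) *In* (a) *we ask for $\det X\ge\det Y$, and pseudodiagonals need only satisfy* (5.1).

(ii) *In* (a) *we ask for $\det X\le\det Y$, and pseudodiagonals need only satisfy* (5.2).

(iii) *The conditions on determinants and on pseudodiagonals are omitted.*

**Proof.** Put $X_{ii}=\exp\xi_i$ and $Y_{jj}=\exp\xi_{p+j}$, and define $b_r$, $c_r$ by (4.2) for $r=(i,p+j)$. Then $B\le XAY^{-1}\le C$ reads $b\le\Delta^{\mathrm T}\xi\le c$, and $f^{\mathrm T}\xi=\log\det X-\log\det Y$.

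By (4.3), inequality (5.1) says that $\varphi(w)\ge0$, and (5.2) says that $\varphi(-w)\ge0$. The (minimal-support) solutions of $\Delta\eta=-f$ are the negatives of the (minimal-support) pseudodiagonals. As in Section 4, the minimal-support circulations are the positive multiples of polygons. Now apply Theorem 3.1 to $\Delta^{\mathrm T}$ with $d=f$ and $\Sigma=\{0,1,-1\}$. For (i), (ii) and (iii), take $\Sigma=\{0,1\}$, $\{0,-1\}$ and $\{0\}$, respectively. □

Our statement corrects two evident misprints in GRS. Part (b) of their Theorem 5.3 refers, for circulations, to the equality $\Pi_w(A)=\Pi_w(C)$ instead of the inequality (5.1). The hypothesis of their Theorem 5.9 interchanges $H(A)_a$ and $H(B)_a$. The next example shows that both corrections are needed.

**Example 5.2.** Let $A=B$ be the $2\times2$ matrix of ones, and obtain $C$ by raising one entry to $2$. Then (a) holds with $X=Y=I$, but $\Pi_w(A)\ne\Pi_w(C)$ for both polygons. Next let $A=(1,0)$ and $B=C=(1,1)$, so that $H(A)_a\subseteq H(B)_a\subseteq H(C)_a$. The graph $H(A)$ has no nonzero circulation and no pseudodiagonal, yet no scaling of $A$ dominates $B$.

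## Appendix

Here we show that the conforming decomposition theorems (GRS, Theorems 2.1 and 2.2) also follow from Theorem 2.1. The homogeneous case is in Rockafellar (1969). The homogenization in part (c) is the one that GRS attribute to Hoffman.

A vector $u$ *conforms* to $x$ if $u_ix_i>0$ whenever $u_i\ne0$.

**Theorem A.1.** *Let $A\in\mathbb R^{mn}$ and $d\in\mathbb R^m$, and denote the systems $A\xi=0$ and $A\xi=d$ by* (H) *and* (G).

(a) *Up to multiples,* (H) *has finitely many minimal-support solutions. If $d\ne0$, then* (G) *has finitely many minimal-support solutions.*

(b) *Every solution $x$ of* (H) *is a sum, possibly empty, of minimal-support solutions of* (H) *that conform to $x$.*

(c) *Every nonzero solution $x$ of* (G) *is a convex combination of minimal-support solutions of* (G) *plus a sum, possibly empty, of minimal-support solutions of* (H), *all conforming to $x$.*

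**Proof.** (a) If $u$, $v$ are minimal-support solutions of (H) with the same support, then $u-(u_i/v_i)v=0$ for $i\in S(v)$. If $u\ne v$ are minimal-support solutions of (G) with the same support, then the line through them contains a solution of smaller support. For $d\ne0$ this solution is nonzero, a contradiction. There are only finitely many supports.

(b) Let $x\ne0$. Let $I_i$ be $(-\infty,0)$, $(0,\infty)$ or $\mathbb R$ according as $x_i$ is positive, negative or zero. No vector $A^{\mathrm T}\zeta$ lies in $Q=I_1\times\dots\times I_n$, since $x^{\mathrm T}A^{\mathrm T}\zeta=0$. Theorem 2.1, applied to $A^{\mathrm T}$, gives a minimal-support solution $w$ of (H) such that $w^{\mathrm T}z$ is bounded above on $Q$. This forces $w$ to conform to $x$. With $\alpha=\min\{x_i/w_i:i\in S(w)\}>0$, the solution $x-\alpha w$ conforms to $x$ and has smaller support. Induction on $|S(x)|$ completes the argument.

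(c) If $d=0$, use (b) and let one summand serve as the convex combination. If $d\ne0$, apply (b) to the solution $(x,1)$ of $(A,-d)\xi=0$. Each summand has the form $(x^r,0)$ or $\beta_s(y^s,1)$ with $\beta_s>0$, and $\sum_s\beta_s=1$. Minimality of the summands makes each $x^r$ a minimal-support solution of (H) and each $y^s$ a minimal-support solution of (G). All of them conform to $x$, and $x=\sum_s\beta_sy^s+\sum_rx^r$. □

The restriction $x\ne0$ in (c) matters only when $d=0$. It is then necessary, because no nonzero vector conforms to $0$.
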